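# ABSTENTION AND OVERFITTING IN AVERAGED CLASSIFIERS

Claude

*Autonomous unpublished manuscript*

Freund, Mansour and Schapire studied a classifier that takes an exponentially weighted vote of all hypotheses in a class and abstains when the vote is close. We ask how its rate of abstention is related to its overfitting. Let $m$ be the sample size, and let $\Gamma$ be the expected difference between the true and training errors of a hypothesis drawn according to the weights. For every finite class $\mathcal H$, every distribution and every learning rate $\eta\le m$, we show that the distribution function of the margin, averaged over training sets, is close to a straight line of slope $m\Gamma$. The remainder at margin $u$ is $O(e^{\eta|u|}(\Gamma+\theta^2\ln(e+1/\theta)))$, where $\theta^2=m\ln|\mathcal H|/\eta^2$. Both terms are attained, up to logarithms. Suppose in particular that $\sqrt{m\ln|\mathcal H|}\ll\eta\ll m$ and that $\Gamma$ is of order $\sqrt{\ln|\mathcal H|/m}$. Then a threshold $\Delta$ of order $1/\eta$ gives an abstention probability asymptotic to $2m\Gamma\Delta$, and asymptotically half of the withheld predictions are wrong. We also prove a version for classes of finite VC-dimension with an arbitrary prior.

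**1. Introduction.** A learner receives $m$ independent labeled examples and has at its disposal a class $\mathcal H$ of binary hypotheses. Freund, Mansour and Schapire [7] proposed to give each hypothesis the weight $e^{-\eta\hat\varepsilon(h)}$, where $\hat\varepsilon(h)$ is its training error. The total weights behind the two labels of an instance $x$ are compared through a *log ratio* $\hat\ell(x)$, and the classifier abstains when $|\hat\ell(x)|\le\Delta$.

Their motive was overfitting: they hoped that the abstentions would account for the accuracy lost by having only a finite sample. The bounds they proved are of another kind. For $\eta$ below $\sqrt m$, their classifier errs with probability at most about $2\epsilon$ and abstains with probability at most about $5\epsilon$, where $\epsilon$ is the error of the best hypothesis. These bounds are one-sided, and they reflect the noise in the problem. Does the frequency of abstention actually measure overfitting?

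A toy example suggests an answer. Let $\mathcal H$ consist of the two constant hypotheses, and let the labels be fair coin flips. Then $\hat\ell$ is the mean of the training labels, so the margin $y\hat\ell(x)$ is spread near zero with density about $\sqrt{m/2\pi}$. If $\eta\gg\sqrt m$, the weights nearly always single out the more frequent label. Its training error falls short of its true error by $\Gamma\approx1/\sqrt{2\pi m}$ on average. The density is therefore $m\Gamma$.

We show that this relation needs neither the central limit theorem nor any assumption on the distribution. Up to an explicit remainder,

$$\Pr[y\hat\ell(x)\le u]\approx\bar\varepsilon+m\Gamma u,$$

where $\bar\varepsilon$ is the expected error of a hypothesis drawn according to the weights. The probability is over both the training set and the test example. The formula gives the abstention rate, the mistake rate and the accuracy at each small level of confidence. For a finite class it is informative when $\sqrt{m\ln|\mathcal H|}\ll\eta\ll m$, and the class may be exponentially large. For smaller $\eta$, which is the range of [7], we show that no such formula holds in general.

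The closest earlier results express $\Gamma$ through a smooth functional of the weights. Watanabe [12] relates it asymptotically to the posterior variance of the loss, and Aminian et al. [1] identify it with a symmetrized information. Our Lemma 1 is a finite-sample relation of Watanabe's type. It uses the familiar effect of one example on exponential weights, as does the recent work [10] on strongly convex losses. Such a relation bounds the abstention rate from above, but says nothing about the shape of the margin distribution.

Caponnetto and Rakhlin [3] showed that near-minimizers of the training error approach one another. Yang and Zhu [15] showed that Bayesian selection among equally wrong models is overconfident, a phenomenon that reappears in Section 5. Abstention rules based on disagreement among near-minimizers, with guarantees different from ours, are analyzed in [2, 13]. The case $u=0$ of our formula concerns the plain weighted vote. The standard comparison of this vote with a random hypothesis loses a factor of two [7, 8], as does Lecué's oracle inequality for it [11, Corollary 1].

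Our analysis has two parts. First, moving the test example into the training set shifts its margin by about $1/m$. A difference between test and training averages therefore acts as a derivative of the margin distribution. Second, we bound such differences for statistics computed from $k$ hypotheses drawn independently according to the weights. The information bounds of Xu and Raginsky [14] give a square root of the complexity here. We reach its first power by resampling the training points inside a set determined by the $k$ hypotheses and using convexity. The idea of comparing several draws from a Gibbs measure is borrowed from the Ghirlanda–Guerra identities [9]. Our last step is a weighted form of Esseen's smoothing argument [6, Section XVI.3].

Section 2 fixes notation, and Section 3 proves the main theorem. Section 4 specializes it to finite classes. Section 5 discusses its meaning and sharpness, and Section 6 treats infinite classes. The resampling argument is in the Appendix.

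**2. The averaged classifier.** Let $S=(z_1,\ldots,z_m)$ be drawn independently from a distribution $D$ on examples $z=(x,y)$, where $y\in\{-1,+1\}$. Put $f_h(z)=\mathbf 1[h(x)\ne y]$. The true error $\varepsilon(h)$ and training error $\hat\varepsilon(h)$ are the means of $f_h$ under $D$ and over $S$. All spaces are standard Borel, and $h(x)$ is jointly measurable.

Fix a probability measure $\mu$ on $\mathcal H$; for a finite class we take it to be uniform. Let $\rho=\rho_S$ have density proportional to $e^{-\eta\hat\varepsilon(h)}$ with respect to $\mu$. The log ratio is

$$\hat\ell(x)=\frac1\eta\ln\frac{\rho\{h:h(x)=+1\}}{\rho\{h:h(x)=-1\}}\in[-\infty,\infty].$$

The prediction $\hat p(x)$ is $\operatorname{sign}\hat\ell(x)$ if $|\hat\ell(x)|>\Delta$, and $0$ otherwise.

Probabilities refer to $S$, an independent test example $z_0=(x,y)$ and a hypothesis $h\sim\rho$. Writing $\hat\varepsilon(\rho)$ for the $\rho$-average of $\hat\varepsilon$, define

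$$\bar\varepsilon=\mathrm E\,\varepsilon(h),\qquad \Gamma=\mathrm E[\varepsilon(h)-\hat\varepsilon(h)],\qquad \xi=\mathrm E|\hat\varepsilon(h)-\hat\varepsilon(\rho)|.$$

Let $L\ge\ln2$ be a finite upper bound on the mutual information $I(h;S)$. For a finite class with at least two members, $L=\ln|\mathcal H|$ will do. Put

$$\beta=\eta/m,\qquad \theta=\sqrt{mL}/\eta.$$

The letters $C$ and $c$ denote positive absolute constants that may change from line to line.

We use two known facts. The first is that $\Gamma\le\sqrt{L/2m}$ [14, Theorem 1]. The second is a form of Chernoff's bound: if $\hat q$ is the mean of $n$ independent Bernoulli$(q)$ bits, then

$$\Pr\left[n\frac{(\hat q-q)^2}{\hat q+q}>s\right]\le2e^{-s/2}.\tag{1}$$

The same bound holds for the smaller quantity $n(\sqrt{\hat q}-\sqrt q)^2$.

**3. The distribution of the margin.** Our main result is the following.

THEOREM 1. *Let $0<\eta\le m$, and put*

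$$\mathcal R=\Gamma+\xi+\theta(\theta+\sqrt\xi)\ln(e+1/\theta).$$

*For every $\mathcal H$, $\mu$ and $D$, and every real $u$,*

$$\bigl|\Pr[y\hat\ell(x)\le u]-\bar\varepsilon-m\Gamma u\bigr|\le Ce^{\eta|u|}\,\mathcal R.$$

By taking limits, the same bound holds for $\Pr[y\hat\ell(x)<u]$. Subtracting two instances of it answers our question.

COROLLARY 1. *Let $0<\eta\le m$ and $\Delta\ge0$. Up to remainders of size at most $Ce^{\eta\Delta}\mathcal R$,*

$$\Pr[\hat p(x)=0]=2m\Gamma\Delta,\qquad \Pr[\hat p(x)=-y]=\bar\varepsilon-m\Gamma\Delta,$$

*and the margin falls in any interval $I\subseteq[-\Delta,\Delta]$ with probability $m\Gamma|I|$.*

The proof works with log odds. Let $\sigma(t)=1/(1+e^{-t})$ and $v=\sigma'=\sigma(1-\sigma)$, so that $|v'|\le v$. Define

$$q(z)=q_S(z)=\rho\{h:f_h(z)=1\},\qquad t(z)=\sigma^{-1}(q(z))=-\eta y\hat\ell(x).$$

Let $z_*=z_J$, where $J$ is an independent uniform index in $\{1,\ldots,m\}$. Put

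$$T=t(z_0),\qquad \hat T=t(z_*),\qquad \gamma=\mathrm E\,v(T),\qquad \operatorname{gap}(F)=\mathrm EF(T)-\mathrm EF(\hat T).$$

Functions are extended to $\pm\infty$ by continuity. In this notation, $\bar\varepsilon=\mathrm E\sigma(T)$ and $\Gamma=\operatorname{gap}(\sigma)$.

LEMMA 1. *There is a random variable $\Theta\in[0,2\beta]$ such that $T-\Theta$ has the law of $\hat T$ and, whenever $|\psi|\le v$,*

$$|\mathrm E[\Theta\psi(T)]-\beta\,\mathrm E\psi(T)|\le\beta(\beta\gamma/8+\xi).\tag{2}$$

*Consequently, $\Gamma\ge0$,*

$$|\Gamma/\beta-\gamma|\le C(\beta\gamma+\xi)\quad\text{and}\quad\gamma\le C(\Gamma/\beta+\xi)\le C(\theta+\xi).\tag{3}$$

PROOF. Replace $z_*$ by $z_0$ in the training set and recompute $t(z_0)$. The result has the law of $\hat T$. If $T$ is infinite, nothing changes and we set $\Theta=\beta$. Otherwise the result is $T-\Theta$, where

$$\Theta=\beta-\ln(1+(e^\beta-1)a_1)+\ln(1+(e^\beta-1)a_0)$$

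and $a_i=\rho(f_h(z_*)=1\mid f_h(z_0)=i)$. Each logarithm lies in $[0,\beta]$. By Jensen's inequality and Hoeffding's lemma, it also lies in $[\beta a_i,\beta a_i+\beta^2/8]$.

The average of $v(T)(a_1-a_0)$ over $J$ is the covariance under $\rho$ of $f_h(z_0)$ and $\hat\varepsilon(h)$. Its absolute value has expectation at most $\xi$, which proves (2).

Finally, $\Gamma=\mathrm E\int_{T-\Theta}^Tv$ lies between $e^{-2\beta}$ and $e^{2\beta}$ times $\mathrm E[\Theta v(T)]$. Now (3) follows from (2), $\beta\le1$ and $\Gamma\le\beta\theta$. □

Define the discrepancy

$$\phi(s)=\Pr[T\ge s]-\bar\varepsilon+\gamma s,\qquad K=\sup_se^{-|s|}|\phi(s)|.$$

By (3), it is enough to prove that $K\le C\mathcal R$. Since $|\mathbf 1[t\ge s]-\sigma(t)|\le2e^{|s|}v(t)$, we have $K\le3\gamma$. This settles the case in which $\beta$ or $\theta$ exceeds a positive constant. For the rest of this section we therefore assume that

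$$\delta=\max(\beta,\theta)$$

is below a small absolute constant, and we put $\Lambda=12\ln(1/\theta)$.

We will bound $K$ in terms of itself. The definition of $K$ gives

$$\Pr[T\in I]\le\gamma|I|+2Ke^s\qquad\text{for every interval }I\subseteq[-s,s].\tag{4}$$

For $\mathcal A\subseteq\{0,1\}^k$, let $P_{\mathcal A}(t)$ be the probability that $k$ independent Bernoulli$(\sigma(t))$ bits form a string in $\mathcal A$. The next lemma is the main step.

LEMMA 2. *Let $k\beta^2\le1$ and $P=P_{\mathcal A}$, and put $W=\min\{\gamma,\ \mathrm E\sqrt{P(T)}+\mathrm E\sqrt{P(\hat T)}\}$. Then*

$$\operatorname{gap}(P')\le C\beta k\theta\bigl(\theta+\sqrt\xi+\beta\sqrt{kW}\bigr).$$

We prove it in the Appendix. The bound is one-sided, and it is best for events of small probability. We next derive a two-sided bound for threshold events by cutting them into such pieces.

For integers $a,b\ge1$, let $F_{a,b}(t)$ be the probability of at least $a$ ones among $k=a+b-1$ bits.

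LEMMA 3. *Suppose that $k/\sqrt{\min(a,b)}\le1/\delta$, and put $\chi=\beta k/\sqrt{\min(a,b)}$. Then*

$$|\operatorname{gap}(F_{a,b}')|\le C\beta k\theta\Bigl(\theta+\sqrt\xi+\sqrt{\chi(\Lambda\beta\gamma+K)}\Bigr).$$

PROOF. Assume $a\le b$; otherwise exchange zeros and ones. Note that $\chi\le1$ and $k\le\delta^{-2}$. Let $p=(a-\frac12)/k$, so that $a/2k\le p\le1/2$. Write $q=\sigma(t)$, and let $\hat q_n$ be the mean of the first $n$ bits. Then $F_{a,b}=\Pr[\hat q_k>p]$.

Inspect $\hat q_n$ at the powers of two $n<k$, and stop as soon as $|\sqrt{\hat q_n}-\sqrt p|>2\sqrt{\Lambda/n}$. If this never happens, stop at $n=k$. Let $P_n^+(t)$ be the probability of stopping at $n$ with $\hat q_n>p$, and $P_n^-(t)$ that of stopping at $n$ with $\hat q_n\le p$.

By (1), at each $n$ we have $|\sqrt{\hat q_n}-\sqrt q|\le\sqrt{\Lambda/n}$ except with probability $2\theta^6$. When all these inequalities hold, the stopped mean is on the same side of $p$ as $\hat q_k$. Hence

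$$F_{a,b}=\sum_nP_n^++G,\qquad 1-F_{a,b}=\sum_nP_n^--G,\tag{5}$$

where $G$ is the mean of a $\{-1,0,1\}$-valued function of the bits that is nonzero with probability at most $2k\theta^6$. Differentiating the probability of a string twice multiplies it by $k^2(\hat q_k-q)^2-kv$. Thus $|G''|\le2k^3\theta^6\le2k\theta^2$, and Lemma 1 gives $|\operatorname{gap}(G')|\le4\beta k\theta^2$.

Let $W_n$ be the quantity $W$ of Lemma 2 for $P_n^\pm$, which depends on only $n$ bits. We claim that

$$W_n\le C\bigl(\gamma\sqrt{\Lambda/(np)}+K/p+\theta^3\bigr).$$

If $np<1000\Lambda$, this follows from $W_n\le\gamma$. Otherwise, stopping at $n$ requires passing an inspection at some $n'\ge n/2$. So $P_n^\pm(t)\le2\theta^6$ unless $|\sqrt q-\sqrt p|\le3\sqrt{2\Lambda/n}$. That condition confines $t$ to an interval of length at most $C\sqrt{\Lambda/(np)}$ on which $e^{|t|}\le C/p$. The claim follows from (4), where for $\hat T$ we use Lemma 1 and lengthen the interval by $2\beta\le2/\sqrt n$.

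Since $\beta^2n/p\le2\chi^2$, the claim gives $\beta^2nW_n\le C(\chi(\Lambda\beta\gamma+K)+\theta^2)$. Apply Lemma 2 to each $P_n^\pm$, noting that the inspected values of $n$ sum to at most $3k$. The two identities in (5) give the upper and lower bounds. □

The function $F_{a,b}$ is the distribution function of $Y_{a,b}$, the log odds of a Beta$(a,b)$ variable. The following facts are standard:

$$M_{a,b}:=\mathrm EY_{a,b}=\sum_{i<a}\frac1i-\sum_{j<b}\frac1j,\qquad \operatorname{Var}Y_{a,b}\le\frac2a+\frac2b,$$

$$F_{a+1,b}=F_{a,b}-F_{a,b}'/a,\qquad F_{a,b+1}=F_{a,b}+F_{a,b}'/b.\tag{6}$$

Also, $\mathrm Ee^{2Y_{a,b}}=a(a+1)/((b-1)(b-2))$ for $b\ge3$, and $-Y_{a,b}$ has the law of $Y_{b,a}$.

We now show that $\phi$ is small after smoothing by $Y_{a,b}$. Put

$$\mathcal S=\beta\gamma+\xi+\Lambda\theta(\theta+\sqrt\xi)+\theta\sqrt K,$$

and note that $\delta\gamma\le C\mathcal S$ by (3).

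LEMMA 4. *Let $n=\min(a,b)$ and $r=\max(a,b)/n$, and suppose that $3r\sqrt n\le1/\delta$. Then*

$$\mathrm E\phi(Y_{a,b})\ge-Cr\mathcal S\qquad\text{and}\qquad\mathrm E\phi(Y_{a,b}+2\beta)\le Cr\mathcal S.$$

PROOF. We treat $a\le b$; the other case is the mirror image. Walk from $(1,1)$ to $(a,b)$ in unit steps. In row $i$, increase the second coordinate $j$ up to $\lceil ir\rceil$, and then, if $i<a$, move to row $i+1$.

Consider a step from $(i,j)$ to $(i',j')$. It changes $M_{i,j}$ by an amount $\zeta$, equal to $1/i$ or $-1/j$. By (6), it changes $F_{i,j}$ by $-\zeta F_{i,j}'$. Writing $M=M_{a,b}$, it therefore changes $F_{i,j}-(M-M_{i,j})F_{i,j}'$ by exactly $\zeta(M-M_{i',j'})F_{i,j}''$. Summing along the walk,

$$F_{a,b}-\sigma+Mv=\Psi',\qquad\text{where }\Psi=\sum_{\text{steps}}\zeta(M-M_{i',j'})F_{i,j}'.\tag{7}$$

In row $i$ we have $\max(1,(i-1)r)\le j\le ir+1$. Thus $k=i+j-1$ satisfies $k\le\min(2j,2ri)$ and $k/\sqrt{\min(i,j)}\le3r\sqrt i$. Lemma 3 therefore applies, with $\chi\le\sqrt{i/a}$.

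We also have $|M_{i,j}-\ln(i/j)|\le1/i+1/j$. Hence $|M-M_{i,j}|\le C/i$ in rows $i\ge2$, while in row 1 these differences sum to at most $Cr$. From row $i$ there are at most $r+1$ steps that increase $j$, each with $|\zeta|k\le2$. There is at most one step that increases $i$, and it has $|\zeta|k\le2r$. So the sum of $k|\zeta||M-M_{i',j'}|$ over the steps from row $i$ is at most $Cr/i$. Using $1+\ln a\le C\Lambda$, we obtain

$$\frac{|\operatorname{gap}(\Psi)|}\beta\le C\sum_{i=1}^a\frac ri\,\theta\Bigl(\theta+\sqrt\xi+(i/a)^{1/4}\sqrt{\Lambda\beta\gamma+K}\Bigr)\le Cr\mathcal S.\tag{8}$$

Since $F_{a,b}$ is increasing and $|M|\le r$, (7) shows that on $[t-2\beta,t]$ the function $\Psi'$ lies between

$$\begin{aligned}\psi_-(t)&=F_{a,b}(t-2\beta)-\sigma(t)+Mv(t)-Cr\beta v(t),\\ \psi_+(t)&=F_{a,b}(t)-\sigma(t)+Mv(t)+Cr\beta v(t).\end{aligned}$$

Consequently $\mathrm E[\Theta\psi_-(T)]\le\operatorname{gap}(\Psi)\le\mathrm E[\Theta\psi_+(T)]$.

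Markov's inequality gives $F_{a,b}\le2r\sigma$ and $1-F_{a,b}\le2(1-\sigma)$, so $|\psi_\pm|\le Crv$. By (2) and (8), $\mathrm E\psi_-(T)\le Cr\mathcal S$ and $\mathrm E\psi_+(T)\ge-Cr\mathcal S$. The lemma follows because

$$\mathrm E\phi(Y_{a,b}+s)=\mathrm EF_{a,b}(T-s)-\bar\varepsilon+\gamma(M+s).\qquad\square$$

PROOF OF THEOREM 1. We show that, for every $s$,

$$e^{-|s|}|\phi(s)|\le C\mathcal S+K/2.\tag{9}$$

Since $K$ is finite, this gives $K\le C\mathcal S$. Absorbing the term $\theta\sqrt K$ and using (3) then gives $K\le C\mathcal R$, as required.

Let $Q\ge10$ be a large integer constant, chosen below, and put $n=\lfloor(e^{-|s|}/(100\delta))^2\rfloor$.

*Suppose first that $n\ge Q^2$.* Choose $(a,b)$ with $\min(a,b)=n$ and with $M_{a,b}$ within $1/n$ of $s-Q/\sqrt n$. Then $\ln r\le|M_{a,b}|\le|s|+2$, so Lemma 4 applies.

Let $Y=Y_{a,b}+2\beta$. As $\beta\le1/(100\sqrt n)$, Chebyshev's inequality gives $\Pr[Y>s]\le16/Q^2$. Moreover, $\mathrm Ee^{2|Y|}\le Ce^{2|s|}$, with $C$ independent of $Q$.

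When $Y\le s$, monotonicity of $\Pr[T\ge s]$ gives $\phi(s)\le\phi(Y)+\gamma|Y-s|$. When $Y>s$, we use $\phi(s)\le\phi(Y)+K(e^{|s|}+e^{|Y|})$. Taking expectations and applying the Cauchy–Schwarz inequality,

$$\phi(s)\le Ce^{|s|}\mathcal S+CQ\gamma/\sqrt n+CKe^{|s|}/Q.$$

Fix $Q$ so that the last term is at most $Ke^{|s|}/2$. Since $1/\sqrt n\le C\delta e^{|s|}$, this is the upper half of (9). The lower half is obtained in the same way from $Y=Y_{a,b}$, with $M_{a,b}$ within $1/n$ of $s+Q/\sqrt n$.

*Suppose next that $n<Q^2$,* so that $e^{|s|}\ge c/\delta$. We treat $s<0$; for $s>0$, exchange the two indices of $F$. Put

$$b=\lfloor1/(6\delta)\rfloor,\qquad \lambda=e^{|s|}/b\ge c,\qquad F=F_{1,b}=1-(1-\sigma)^b.$$

Since $F'\le bv$, a shift by $2\beta$ changes $\mathrm EF(T)$ by at most $Cb\beta\gamma$. So Lemma 4 gives

$$|\mathrm EF(T)-\bar\varepsilon+\gamma M_{1,b}|\le Cb\mathcal S,$$

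and likewise with $2b$ in place of $b$. Now $F_{1,2b}-F=F(1-F)$ and $|M_{1,2b}-M_{1,b}|\le1$. Subtracting the two estimates,

$$\mathrm E[F(T)(1-F(T))]\le\gamma+Cb\mathcal S\le Cb\mathcal S.$$

We have $F(s)\ge1/(1+\lambda)$ and $1-F(s)\ge e^{-1/\lambda}$. Therefore

$$|\mathbf 1[t\ge s]-F(t)|\le C\lambda F(t)(1-F(t))\qquad\text{for all }t.$$

Finally, $|s-M_{1,b}|\le|\ln\lambda|+1\le C\lambda$. Together these bounds give $|\phi(s)|\le C\lambda b\mathcal S=Ce^{|s|}\mathcal S$. □

**4. Comparison with the best hypothesis.** For a finite class the remainder takes a simpler form. Let $\epsilon=\min_h\varepsilon(h)$.

COROLLARY 2. *Let $2\le|\mathcal H|<\infty$, $L=\ln|\mathcal H|$ and $0<\eta\le m$. Then*

$$\mathcal R\le C\bigl(\Gamma+\theta^2\ln(e+1/\theta)\bigr).$$

*Put $\mathcal R_1=\sqrt{L/m}+\theta^2\ln(e+1/\theta)$. If $\eta\Delta\le1$, then*

$$\Pr[\hat p(x)=0]\le\Delta\sqrt{2mL}+C\mathcal R_1,$$

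$$\Pr[\hat p(x)=-y]+\tfrac12\Pr[\hat p(x)=0]\le\epsilon+C\mathcal R_1.$$

PROOF. The measure $\rho$ minimizes $\hat\varepsilon(\rho)+\mathrm{KL}(\rho\|\mu)/\eta$. Comparison with a point mass gives $\hat\varepsilon(\rho)\le\min_h\hat\varepsilon(h)+L/\eta$. Hence $\bar\varepsilon\le\epsilon+L/\eta+\Gamma$ and

$$\xi\le2\,\mathrm E[\hat\varepsilon(\rho)-\min_h\hat\varepsilon(h)]\le2L/\eta\le2\theta^2.$$

The rest follows from Corollary 1 and $\Gamma\le\sqrt{L/2m}$. □

The bound on abstention does not involve $\epsilon$, and the bound on mistakes has coefficient one in front of $\epsilon$. If $L\le m$ and

$$m^{3/4}L^{1/4}\sqrt{\ln(em/L)}\le\eta\le m,$$

then $\mathcal R_1=O(\sqrt{L/m})$. This is the minimax rate for classification without abstention [4, Chapter 14].

**5. Discussion.** Take a finite class and $\Delta=1/\eta$, and suppose that $\Gamma$ has its largest possible order, $\sqrt{L/m}$. The main term $2m\Gamma\Delta$ then has order $\theta$, while the remainder has order $\theta(\beta+\theta\ln(e+1/\theta))$. So the relative error tends to zero throughout the range $\sqrt{mL}\ll\eta\ll m$. In this range the expected overfitting can be read off from the expected abstention rate, which involves no test labels. When $\Gamma$ is so small that the remainder dominates, only the upper bounds are informative.

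The authors of [7] caution against reading the log ratio as a conditional probability. Corollary 1 quantifies this warning. Fix a finite class, let $\eta=m^{3/4}$, and consider any sequence of distributions with $\Gamma\ge c/\sqrt m$. Look at the instances on which the weights favor one label by odds between $e^s$ and $e^{s+1}$, where $s\ge0$. The correct and incorrect votes in this band each have probability $m^{1/4}\Gamma+O(e^sm^{-1/2}\ln m)$. Thus, as long as $e^s=o(m^{1/4}/\ln m)$, a vote with these odds is right only $1/2+o(1)$ of the time.

We turn to the size of the remainder. The term $\Gamma$ is attained in the toy example of Section 1. For even $m$, the margin there has an atom at zero of mass at least $1/\sqrt{2m}\ge\Gamma$. The term $e^{\eta|u|}\theta^2$ is attained, up to logarithms, in the following example.

THEOREM 2. *Let $n\ge3$ and $d\ge1$ be integers, let $0<\eta\le m$, and put $p=\min\{1,cndm/\eta^2\}$ for a suitable absolute constant $c$. There are a class of size $n^d$ and a distribution with the following properties.*

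(i) *Every hypothesis has error $(1-1/n)p$, but $\Pr[y\hat\ell(x)<0]\ge0.99p$.*

(ii) *Every affine function of $u$ differs from $\Pr[y\hat\ell(x)\le u]$ by at least $p/5$ at some $u$ with $e^{\eta|u|}\le2n$.*

PROOF. Take instances $x_{ij}$, for $i\le d$ and $j\le n$, each of mass $p/(nd)$, and one further instance of mass $1-p$. All labels are $+1$. A hypothesis selects one $j$ for each $i$. It predicts $+1$ on the selected instances and on the further instance, and $-1$ elsewhere.

Let $N_{ij}$ count the occurrences of $x_{ij}$ in $S$, and put $X_{ij}=e^{\beta(N_{ij}-\mathrm EN_{ij})}$. The weights factor over $i$, so the log odds of error at $x_{ij}$ are $\ln(\sum_{j'\ne j}X_{ij'}/X_{ij})$.

Since $\beta^2\mathrm EN_{ij}\le c$, the binomial moment generating function gives $\mathrm EX_{ij}^2\le e^{5c}$. Also $\mathrm EX_{ij}\ge1$, so $\mathrm E(X_{ij}-1)^2\le e^{5c}-1$. The same bound holds for the average of the $X_{ij'}$ over $j'\ne j$. For small $c$, the log odds are therefore within $0.1$ of $t_0=\ln(n-1)$ with probability at least $0.99$. This proves (i).

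At $s=t_0-0.6$, $t_0-0.2$ and $t_0+0.2$, the function $\Pr[T\ge s]$ is respectively at most $p$, at least $0.99p$ and at most $0.01p$. Its second difference has size at least $0.97p$, while that of an affine function is zero. This proves (ii). □

Here $p=\min\{1,c\theta^2n/\ln n\}$. With $n=3$, part (ii) shows that the margin distribution can be far from every straight line when $\eta=O(\sqrt{mL})$. Part (i) shows that the term $\theta^2$ is also needed in the mistake bound of Corollary 2.

Two limitations should be kept in mind. First, our statements average over the training set, and they must: in the toy example, the abstention rate for a given training set is zero or one. Second, the guarantee in [7] that predictions agree with a nonrandom reference classifier needs $\Delta$ of order at least $1/\sqrt m$. The thresholds for which Corollary 1 is informative are smaller, and we do not claim that guarantee for them.

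**6. Classes of finite VC-dimension.** For an infinite class, it remains to bound $L$, $\Gamma$ and $\xi$. We make the usual assumption that the suprema below are measurable. Let $\epsilon=\inf_h\varepsilon(h)$ and, as in [7], let $V_a=\mu\{h:\varepsilon(h)\le a\}$. The quality of the prior enters through

$$\epsilon_\mu=\inf_{a\ge0}\Bigl(a+\frac1\eta\ln\frac1{V_{\epsilon+a}}\Bigr).$$

THEOREM 3. *Let $\mathcal H$ have VC-dimension $d$, where $1\le d\le m$, and let $0<\eta\le m$. For every prior $\mu$ one may take $L=Cd\ln(em/d)$. With this choice, both $\mathcal R$ and $\bar\varepsilon-\epsilon$ are at most*

$$C\left(\sqrt{\frac dm}+\epsilon_\mu+\frac{md}{\eta^2}\ln^3\frac{em}d\right).$$

PROOF. Draw an independent sample $S'$ of size $m$, and partition $\mathcal H$ according to the predictions on $S'$. By Sauer's lemma, the number of labelings of any $2m$ points is at most $\Pi=(2em/d)^d$. Let $\nu$ be the equal mixture of the conditional measures of $\mu$ on the cells of positive mass.

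Let $U$ be the largest number of points of $S$ on which two members of one cell disagree. The density of $\rho$ with respect to $\nu$ is at most $\Pi e^{\beta U}$. Randomly exchanging corresponding points of $S$ and $S'$ shows that $\Pr[U\ge j]\le\Pi^22^{-j}$. Hence

$$I(h;S)\le\mathrm E\,\mathrm{KL}(\rho\|\nu)\le\ln\Pi+\mathrm EU\le Cd\ln(em/d).$$

Next, $\mathrm E\sup_h|\varepsilon(h)-\hat\varepsilon(h)|\le C\sqrt{d/m}$ [5, Chapters 3 and 4], and this bounds $\Gamma$. Comparing $\rho$ with $\mu$ conditioned on $\{\varepsilon(h)\le\epsilon+a\}$ gives $\mathrm E\hat\varepsilon(\rho)\le\epsilon+\epsilon_\mu$. As in Corollary 2, it follows that $\xi$ and $\bar\varepsilon-\epsilon$ are at most $2\epsilon_\mu+C\sqrt{d/m}$. Finally,

$$\mathcal R\le\Gamma+2\xi+2\theta^2\ln^2(e+1/\theta),$$

and $1/\theta\le\sqrt{m/L}$. □

**7. Conclusions and open questions.** Up to the remainder of Theorem 1, the expected overfitting determines how often the averaged classifier abstains and how many mistakes it avoids by doing so. The noise level does not enter either relation.

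We do not know whether the factor $\ln(e+1/\theta)$ can be removed. It arises in (8), from adding equal contributions over many scales. It would also be useful to find conditions on the class under which the relation holds for a typical training set, so that overfitting could be estimated from a single run and unlabeled data.

## APPENDIX: PROOF OF LEMMA 2

Given $S$, draw $\omega=(h_1,\ldots,h_k)$ from $\rho^k$, independently of $z_0$ and $J$. Conditional independence gives $I(\omega;S)\le kL$. Define

$$A=\{z:(f_{h_1}(z),\ldots,f_{h_k}(z))\in\mathcal A\},\qquad g(z)=\sum_{l=1}^k(q(z)-f_{h_l}(z)).$$

The subscripts $0$ and $*$ denote evaluation at $z_0$ and $z_*$. In particular, $\mathbf 1_0$ and $\mathbf 1_*$ indicate membership in $A$, and $v_0=v(T)$, $v_*=v(\hat T)$. Differentiating the probability of each string gives $\mathrm EP'(T)=-\mathrm E[\mathbf 1_0g_0]$, and similarly for $\hat T$. Thus

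$$\operatorname{gap}(P')=\mathrm E[\mathbf 1_*g_*-\mathbf 1_0g_0].$$

*Exchanging two examples.* Let $\Phi^{\leftrightarrow}$ denote a function $\Phi$ evaluated after exchanging $z_0$ and $z_J$, with $\omega$ and $J$ held fixed. Then

$$\mathrm E\Phi^{\leftrightarrow}=\mathrm E[\Phi R],\tag{10}$$

where $R$ is the ratio of the densities of $\omega$ after and before the exchange. Writing $U=f_h(z_0)-f_h(z_*)$ and $X=\beta(g_0-g_*)$, we have

$$\ln R=X-k\ln\mathrm E_\rho e^{-\beta(U-\mathrm E_\rho U)}.$$

Hence $0\le X-\ln R\le Ck\beta^2(v_0+v_*)$.

Put $\alpha=\beta\sqrt k\le1$. For $i\in\{0,*\}$, let $B_i=|g_i|/\sqrt k+\sqrt{v_i}$, and let $Z=(B_0+B_*)e^{B_0+B_*}$. With $\tau=(R-1)/(R+1)$, Taylor's formula gives

$$|R-1|\le C\alpha Z,\qquad |R-1-X|+|\tau-X/2|\le C\alpha^2Z^2.\tag{11}$$

We have $Z^4+Z^6\le C(\mathcal E_0+\mathcal E_*)$, where

$$\mathcal E_i=B_i^2e^{13B_i}\le C\bigl(v_i+\cosh(14g_i/\sqrt k)-1\bigr).$$

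Given $S$, $z_0$ and $J$, the variable $-g_i$ is a centered binomial with variance $kv_i$. Its moment generating function shows that $\mathcal E_i$ has conditional mean at most $Cv_i$ and conditional second moment at most $C$. By Lemma 1, $\mathrm Ev_*\le e^2\gamma$. Using either the bound on the mean or the conditional Cauchy–Schwarz inequality, we obtain

$$\mathrm E[(\mathbf 1_0+\mathbf 1_*)(\mathcal E_0+\mathcal E_*)]\le CW.\tag{12}$$

*A decomposition.* Let $\pi=D(A)$, and let $\hat\pi$ be the fraction of $S$ in $A$. Define

$$w=\frac{2\pi\hat\pi}{\pi+\hat\pi},\qquad \kappa=\frac{\hat\pi-\pi}{\hat\pi+\pi},$$

with both equal to zero if $\pi=0$. Let $\mathcal G$ be the $\sigma$-field generated by $\omega$, the positions of the training examples in $A$, and the values of the training examples outside $A$. When $w>0$, write $\mathrm E'$ for expectation given $\mathcal G$ and given that $z_0,z_*\in A$. Since $\hat\pi=w+\kappa\hat\pi$ and $\pi=w-\kappa\pi$,

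$$\operatorname{gap}(P')=\mathrm E[w\,\mathrm E'(g_*-g_0)]+\mathrm E[\kappa(\mathbf 1_0g_0+\mathbf 1_*g_*)].\tag{13}$$

The first term concerns where the training examples fall inside $A$. The second concerns how many of them do.

*The first term.* Let $S'$ be a conditionally independent copy of $S$ given $\mathcal G$. Then

$$\begin{aligned}0&\le\mathrm{KL}(\rho_S\|\rho_{S'})+\mathrm{KL}(\rho_{S'}\|\rho_S)\\&=\beta\sum_{i=1}^m\bigl[q_S(z_i')-q_S(z_i)+q_{S'}(z_i)-q_{S'}(z_i')\bigr].\end{aligned}$$

The terms outside $A$ vanish. Put $\bar g(z)=\mathrm E[g(z)\mid\mathcal G]$. Since $\omega$ is $\mathcal G$-measurable, taking conditional expectations gives $\mathrm E'g_*\le\mathrm E'\bar g(z_*)$.

Under $\mathrm E'$, the point $z_0$ is independent of $(S,J)$ and has law $D_A=D(\cdot\mid A)$. Exchanging two points of $A$ preserves $\mathcal G$. So (10) shows that $z_*$ has density

$$\lambda(z)=\mathrm E'[R\mid z_0=z]=1+\beta\bar g(z)-\beta\,\mathrm E'g_*+r(z)$$

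with respect to $D_A$, where $r(z)=\mathrm E'[R-1-X\mid z_0=z]$. As $\lambda-1$ integrates to zero,

$$\beta\,\mathrm E'(g_*-g_0)\le\beta\int(\lambda-1)\bar g\,dD_A=\int(\lambda-1)(\lambda-1-r)\,dD_A.$$

Let $H=|\lambda-1|/\sqrt{1+\lambda}$ and $\bar Z(z)^2=\mathrm E'[Z^2\mid z_0=z]$. By (11), the last integrand is at most

$$2H^2+H(\lambda-1)^2+H\sqrt{1+\lambda}\,|r|\le2H^2+C\alpha^2H(\bar Z^2+\bar Z^3).$$

If $S$ were independent of $\omega$, its $m\hat\pi$ points in $A$ would be independent draws from $D_A$ given $\mathcal G$. The chain rule for relative entropy and its superadditivity with respect to product measures therefore give

$$\mathrm E\Bigl[m\hat\pi\int\lambda\ln\lambda\,dD_A\Bigr]\le I(\omega;S)\le kL.$$

Since $H^2\le2(\lambda\ln\lambda-\lambda+1)$ and $w\le2\hat\pi$, it follows that $\mathrm E[w\int H^2dD_A]\le4kL/m$. Also, Jensen's inequality, $w\le2\min(\pi,\hat\pi)$ and (12) give

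$$\mathrm E\Bigl[w\int(\bar Z^2+\bar Z^3)^2dD_A\Bigr]\le C\,\mathrm E[\mathbf 1_0\mathcal E_0+\mathbf 1_*\mathcal E_*]\le CW.$$

By the Cauchy–Schwarz inequality,

$$\beta\,\mathrm E[w\,\mathrm E'(g_*-g_0)]\le C\bigl(kL/m+\alpha^2\sqrt{kLW/m}\bigr).\tag{14}$$

*The second term.* Put $V=\mathrm E[\kappa^2(\pi+\hat\pi)]=\mathrm E[\kappa(\hat\pi-\pi)]$. If $S$ were independent of $\omega$, (1) would give $\mathrm Ee^{m\kappa^2(\pi+\hat\pi)/4}\le3$. The Donsker–Varadhan inequality thus yields

$$V\le4(kL+\ln3)/m\le CkL/m.$$

The same argument, applied to the error set of one hypothesis, gives $\mathrm E(\hat\varepsilon(h)-\varepsilon(h))^2\le CL/m$.

Let $\kappa^-$ be $\kappa$ computed with $\hat\pi-\mathbf 1_*/m$ in place of $\hat\pi$. The exchange fixes $\kappa^-$ and reverses the sign of $\tau$, and $(1-\tau)R=1+\tau$. So (10) gives

$$\mathrm E[\kappa^-(\mathbf 1_*-\mathbf 1_0)(1+\tau)]=0.$$

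Moreover, $\kappa\ge\kappa^-$, with equality when $\mathbf 1_*=0$. Replacing $\kappa^-$ by $\kappa$ can therefore only increase the left side. Hence

$$\mathrm E[\kappa(\mathbf 1_0-\mathbf 1_*)\tau]\le\mathrm E[\kappa(\mathbf 1_*-\mathbf 1_0)]=V.$$

By (11), (12) and the Cauchy–Schwarz inequality, replacing $\tau$ by $X/2$ costs at most $C\alpha^2\sqrt{VW}$. Expanding $(\mathbf 1_0-\mathbf 1_*)X$, we find

$$\beta\,\mathrm E[\kappa(\mathbf 1_0g_0+\mathbf 1_*g_*)]\le2V+C\alpha^2\sqrt{VW}+\beta\,\mathrm E[\kappa(\mathbf 1_0g_*+\mathbf 1_*g_0)].$$

Given $S$ and $\omega$, the points $z_0$ and $z_*$ are independent. The conditional means of $g_*$ and $g_0$ are

$$\sum_l(\hat\varepsilon(\rho)-\hat\varepsilon(h_l))\qquad\text{and}\qquad\sum_l(\mathrm E_\rho\varepsilon-\varepsilon(h_l)).$$

Given $S$, each is a sum of $k$ independent centered terms. Their second moments are at most $k\xi$ and $Ck(\xi+L/m)$, respectively. The last expectation above is thus at most $C\sqrt{Vk(\xi+L/m)}$.

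Combining this with (13) and (14), and using $L/m=\beta^2\theta^2\le\theta^2$, we conclude that

$$\beta\operatorname{gap}(P')\le Ck\beta^2\theta\bigl(\theta+\sqrt\xi+\beta\sqrt{kW}\bigr).\qquad\square$$
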